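# The outlier threshold for recovering multiple subspaces by geometric $l_p$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are drawn from $K$ linear subspaces of dimension $d$ in $\mathbb R^D$ and from an arbitrary outlier distribution. The subspaces are estimated by minimizing the sum of the $p$th powers of the distances to their union, where $0<p\le1$. For inliers uniform on unit spheres, Lerman and Zhang proved exact recovery when the weight of the outliers, relative to the lightest subspace, is at most of order $(Kd)^{-p}$. We show that the correct order is $(K\sqrt d)^{-p}$ for the worst arrangements and $d^{-p/2}$ for typical ones, even when $K$ is exponential in $D$. For well-separated subspaces that do not span $\mathbb R^D$, we determine the threshold exactly. The same orders are attained with $O(d\log(Kd))$ inliers per subspace, with adversarial outliers and without spherical symmetry, and recovery is stable under noise. If the outliers are spherically symmetric, their fraction may tend to one as $D$ grows.

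## 1. Introduction

Hybrid linear modeling (HLM) describes a data set by a union of subspaces. A basic estimator fits $d$-dimensional linear subspaces $\mathbf M=(M_1,\dots,M_K)$ to data $\mathcal X\subset\mathbb R^D$ by minimizing

$$e_p(\mathcal X,\mathbf M)=\sum_{x\in\mathcal X}\operatorname{dist}(x,\mathbf M)^p,\qquad \operatorname{dist}(x,\mathbf M)=\min_j\operatorname{dist}(x,M_j).\tag{1}$$

Lerman and Zhang [1] showed that for $0<p\le1$ this estimator recovers the underlying subspaces exactly in the presence of a small fraction of outliers, and that it generally fails for $p>1$. This paper asks how large that fraction can be.

### 1.1. Background and related work

The energy (1) underlies the $K$-subspaces algorithm ($p=2$) and Median $K$-Flats [2] ($p=1$). Let $\alpha_0$ be the weight of the outliers, $\alpha_{\min}$ the least weight of a subspace, and $\delta$ the least distance between two subspaces. For inliers uniform on unit spheres and $d\ge2$, the condition of [1, Theorem 1.1] is, up to an absolute constant,

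$$\alpha_0\lesssim\alpha_{\min}\Big(\frac{\min(1,\delta)}{Kd}\Big)^p.\tag{2}$$

No sample size is specified there. We know of no later improvement of (2).

Most subsequent theory of robust recovery concerns one subspace. It includes recovery of a dominant subspace [3, 4], convex and nonconvex least absolute deviations [5, 6], adversarial outliers [7] and the phase transition of Tyler's estimator [8]. The guarantees for $K$-subspaces in [9, 10] concern $p=2$. The generalization bounds of [11] control the excess energy, which does not give exact recovery. Other clustering methods can remove many uniformly distributed outliers [12, 13].

Several of our ideas have precedents. Matching each underlying subspace to its nearest candidate comes from [1]. Our separation parameter resembles the weak deletion stability of [14]. Minimal directional moments of the inliers appear in the permeance statistic of [5], and our lower bounds follow the small-ball method [15]. The sampling argument combines sample compression [16] with spectral sparsification [17], which was applied to subspace approximation in [18].

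### 1.2. Basic conventions and notation

We write $P_L$ for the orthogonal projection onto $L$, and $a\wedge b=\min(a,b)$. For $d$-subspaces $L,M$ with principal angles $\theta_1\ge\dots\ge\theta_d$, we use the chordal metric

$$\rho(L,M)=\Big(\sum_k\sin^2\theta_k\Big)^{1/2}=\|P_{M^\perp}P_L\|_F=\|P_L-P_M\|_F/\sqrt2 .$$

The geodesic distance $(\sum_k\theta_k^2)^{1/2}$ lies between $\rho$ and $\pi\rho/2$. Also, $\|P_L-P_M\|=\|P_{M^\perp}P_L\|=\sin\theta_1$.

The letters $c,C$ denote positive absolute constants. An event concerning a sample of size $N$ holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Be^{-N/B}$, where $B$ may depend on the model but not on $N$.

### 1.3. Setting of this paper

Throughout, $0<p\le1$, $K\ge2$, and $\mathbf L=(L_1,\dots,L_K)$ are distinct $d$-subspaces. Their least pairwise chordal and geodesic distances are $\delta$ and $\delta_G$. We measure the error of $\mathbf M$ by

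$$h(\mathbf M)=\min\max_i\|P_{L_i}-P_{M_i}\|,\qquad \Delta(\mathbf M)=\min\sum_i\rho(L_i,M_i)^p,$$

where the minima are over the orderings of $\mathbf M$.

Our first model is an i.i.d. sample of size $N$ from an *HLM distribution*

$$\mu=\alpha_0\mu_0+\sum_{i=1}^K\alpha_i\mu_i$$

on the closed unit ball. Here $\mu_0$ is arbitrary. For $i\ge1$, $\alpha_i>0$ and $\mu_i$ is spherically symmetric within $L_i$ and not concentrated at $0$. Let $\sigma_i$ be the uniform distribution on the sphere of radius $\sqrt d$ in $L_i$, and put

$$w_i=\alpha_i\,d^{-p/2}\,\mathbb E_{\mu_i}\|x\|^p,\qquad w=\min_iw_i .$$

Then $\alpha_i\mathbb E_{\mu_i}f=w_i\mathbb E_{\sigma_i}f$ whenever $f$ is homogeneous of degree $p$.

The noiseless model of [1] is the case where $\mu_1,\dots,\mu_K$ are rotations of one distribution. In that case let $q=\mu_1(x\ne0)$. For a unit vector $v\in L_1$, let $t_*$ be the largest $t$ with $\mu_1(x\ne0,\ |x\cdot v|<t)\le q/(2K)$. The precise condition of [1] is

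$$\alpha_0<\tau_0\,\alpha_{\min}\Big(1\wedge\frac{\delta_G}2\Big)^p,\qquad \tau_0=\frac q2\Big(\frac{2t_*}{\pi\sqrt d}\Big)^p.\tag{3}$$

Our second model drops spherical symmetry. For $\kappa\ge1$, a distribution $\sigma_i$ on the sphere of radius $\sqrt d$ in $L_i$ is *$\kappa$-regular* if

$$\sigma_i(|y\cdot v|\le t)\le\kappa t\quad\text{and}\quad\mathbb E_{\sigma_i}(y\cdot v)^2\le\kappa^2$$

for all unit $v\in L_i$ and $t>0$. The uniform distribution is $1$-regular (Section A.1).

In both models we measure separation by the median distance from an inlier to the other subspaces:

$$X_i(y)=\min_{j\ne i}\operatorname{dist}(y,L_j),\qquad s=\max\{t:\ \sigma_i(X_i\ge t)\ge\tfrac12\text{ for all }i\}.$$

Clearly $s\le\sqrt d$. The following lower bounds are proved in the Appendix.

**Proposition 1.1.** *Let the $\sigma_i$ be uniform. Then $s\ge\delta/(6K)$ and $s\ge\delta-C\sqrt{\log K}$. If the $L_i$ are independent and uniformly distributed, $D\ge2d$ and $K\le e^D$, then $s\ge c\sqrt d$ with probability at least $1-e^{-D}$.*

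### 1.4. Statistical problems of this paper

We say that $\mathbf L$ is *recovered* if the minimizers of (1) are exactly the orderings of $\mathbf L$. The first problem is to find the values of $\alpha_0$ for which $\mathbf L$ is recovered w.o.p. for every $\mu_0$. The second is to find how many inliers this takes.

Our candidate for the threshold is the least cost of giving up one direction of one subspace:

$$\alpha^*=\min_i\ \min_{v\in L_i,\ \|v\|=1}\ \alpha_i\,\mathbb E_{\mu_i}\big(|x\cdot v|\wedge X_i(x)\big)^p.\tag{4}$$

Omitting $X_i$ gives the simpler quantity $\bar\alpha=w\,m_p$, where $m_p=\mathbb E_{\sigma_1}|y\cdot v|^p$ for a unit $v\in L_1$. Since $\mathbb E(y\cdot v)^2=1$ and $\mathbb E(y\cdot v)^4\le3$, Hölder's inequality gives $1/3\le m_p\le1$. In particular, $\alpha^*\le\bar\alpha\le w$.

### 1.5. Main theory

We begin with exact recovery. The constants $c_0=10^{-6}$ and $C_0=10^8$ have not been optimized.

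**Theorem 1.1.** *For an i.i.d. sample from an HLM distribution, $\mathbf L$ is recovered w.o.p. under any one of the following conditions:*

*(a) $\alpha_0<c_0\,w\,(1\wedge s)^p$;*

*(b) $\alpha_0<\alpha^*$, and either $d=1$ or $s^p\ge C_0$;*

*(c) $\mu_1,\dots,\mu_K$ are rotations of one distribution, and (3) holds with $\tau_0$ replaced by $d^{p/2}\tau_0$.*

Part (c) contains [1, Theorem 1.1] with no loss in the constant. Parts (a) and (b) remove the factor $K^{-p}$ when $s\ge c$. For inliers of unit norm they then allow $\alpha_0$ of order $\alpha_{\min}d^{-p/2}$, which exceeds (2) by a factor of order at least $(K\sqrt d)^p$.

The next theorem gives a sample size for part (a) that does not involve $D$. It also allows noise, nonsymmetric inliers, and outliers chosen after the inliers have been seen.

**Theorem 1.2.** *Let the $\sigma_i$ be $\kappa$-regular. Let $y_{il}\sim\sigma_i$, for $i\le K$ and $l\le n$, be independent, where $n\ge Cd\log(Kd)$. With probability at least $1-e^{-n/C}$, the following holds for every $r_0>0$ and every finite data set $\mathcal X=\mathcal X_{\rm in}\cup\mathcal X_0$.*

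*Suppose that $\mathcal X_{\rm in}$ consists of one multiple of each $y_{il}$, of norm at least $r_0$, and of any further points of $\bigcup_iL_i$. Put $W=c_0\kappa^{-2}nr_0^pd^{-p/2}$, and suppose that*

$$\sum_{x\in\mathcal X_0}\|x\|^p\le\tfrac12W(1\wedge s)^p .$$

*Then $\mathbf L$ is recovered, and for all $\mathbf M$,*

$$e_p(\mathcal X,\mathbf M)-e_p(\mathcal X,\mathbf L)\ge\tfrac12W\big(s^p\wedge\Delta(\mathbf M)\big).\tag{5}$$

*If each $x\in\mathcal X$ is moved to a point $x'$ and $\mathcal E:=\sum_x\|x'-x\|^p<Ws^p/4$, then every minimizer $\hat{\mathbf M}$ for the moved data satisfies $\Delta(\hat{\mathbf M})\le4\mathcal E/W$.*

At least $d$ points are needed to determine a subspace, so the sample size is optimal up to the logarithm.

We next show that Theorem 1.1 is sharp.

**Theorem 1.3.** *Fix the weights and the inlier components of an HLM distribution.*

*(a) Suppose that $\alpha_0>\bar\alpha$, or that $\alpha_0>\alpha^*$ and $L_1+\dots+L_K\ne\mathbb R^D$. Then there is a point mass $\mu_0$ for which, w.o.p., $\mathbf L$ does not minimize (1).*

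*(b) We have $\alpha^*\ge(1-14/s)\,\bar\alpha$.*

*(c) For all $d,K\ge2$, $D\ge d+K$ and $0<\delta\le1$, there are subspaces with least distance $\delta$, not spanning $\mathbb R^D$, for which $\alpha^*\le w_1(5\delta/K)^p$.*

Thus $\alpha^*$ is the exact threshold when $d=1$ or $s^p\ge C_0$, provided the subspaces do not span $\mathbb R^D$. If they do span and $s^p\ge C_0$, the threshold is determined up to a factor $1+O(1/s)$. It has order $w$ whenever $s\ge c$. By part (c), for $d\ge2$ the factor $d^{p/2}$ in Theorem 1.1(c) can be increased by at most an absolute constant.

For example, take $p=1$, inliers of unit norm with equal weights, and random subspaces as in Proposition 1.1. As $d\to\infty$, with probability tending to one, the critical fraction of outliers is

$$(1+o(1))\,\frac1K\sqrt{\frac2{\pi d}},$$

whereas (2) allows a fraction of order $1/(K^2d)$.

Finally, symmetric outliers can be far more numerous.

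**Theorem 1.4.** *Let $\mu$ be an HLM distribution with $D\ge2d$ and with $\mu_0$ spherically symmetric in $\mathbb R^D$. Then $\mathbf L$ is recovered w.o.p. if*

$$\alpha_0\le c\,w\,s^p\,\frac{D}{\sqrt{d\log K}+\log K}.\tag{6}$$

For random subspaces and inliers of unit norm, $ws^p\ge c\,\alpha_{\min}$ with high probability. Hence, for fixed $d$ and $K$, condition (6) allows $\alpha_0\to1$ as $D\to\infty$.

### 1.6. Structure of the paper

Sections 2–5 prove Theorems 1.1–1.4 in order. Section 6 describes what remains open, and the Appendix proves the auxiliary statements.

## 2. Proof of Theorem 1.1

### 2.1. Preliminaries

For all $x$ and all subspaces $L,M$,

$$|\operatorname{dist}(x,L)-\operatorname{dist}(x,M)|\le\|(P_L-P_M)x\|.\tag{7}$$

By subadditivity of $t\mapsto t^p$, it follows that

$$|\operatorname{dist}(x,\mathbf M)^p-\operatorname{dist}(x,\mathbf L)^p|\le h(\mathbf M)^p\|x\|^p.\tag{8}$$

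Since $h^p\le1\wedge\Delta$, we also have

$$(1\wedge s)^p\,h(\mathbf M)^p\le s^p\wedge\Delta(\mathbf M).\tag{9}$$

Let $A$ be a linear map on $L_i$ with singular values $\beta_k$ and right singular vectors $v_k$. For independent uniform signs $\xi_k$, put $\zeta_A=\sum_k\xi_k\beta_kv_k$. Then, for $y\in L_i$,

$$\|\zeta_A\|=\|A\|_F,\qquad\mathbb E_\xi(\zeta_A\cdot y)^2=\|Ay\|^2,\qquad\mathbb E_\xi(\zeta_A\cdot y)^4\le3\|Ay\|^4.\tag{10}$$

This reduces questions about $\|Ay\|$ to questions about *slabs*, that is, sets $\{y\in L_i:|y\cdot v|\le t\}$.

We use the Vapnik–Chervonenkis (VC) inequality in the following form [19, Chapters 12–13]. If $\nu$ is the empirical distribution of $n$ i.i.d. points from $\sigma$, and a class $\mathcal S$ has VC dimension at most $V\le n$, then

$$\mathbb P\Big(\sup_{S\in\mathcal S}|\nu(S)-\sigma(S)|>\eta\Big)\le8(en/V)^Ve^{-n\eta^2/32}.\tag{11}$$

### 2.2. Auxiliary lemmata

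The first two lemmata are proved in the Appendix.

**Lemma 2.1.** *Let $\sigma_i$ be $\kappa$-regular, and let $\nu$ be a distribution on $L_i$ that differs from $\sigma_i$ by at most $\eta\ge0$ on every slab. For every nonzero linear map $A$ on $L_i$ and every $t>0$,*

$$\nu(\|Ay\|\le t)\le\frac{3\kappa t}{\|A\|_F}+2\eta,\qquad\nu(\|Ay\|>t)\le\frac{22\kappa^2\|A\|_F^2}{t^2}+6\eta .$$

We mostly apply this to $A=P_{M^\perp}|_{L_i}$, for which $\|Ay\|=\operatorname{dist}(y,M)$ and $\|A\|_F=\rho(L_i,M)$.

**Lemma 2.2.** *Let $\mu$ be a distribution on the unit ball and let $\gamma>0$. If*

$$\mathbb E_\mu\big[\operatorname{dist}(x,\mathbf M)^p-\operatorname{dist}(x,\mathbf L)^p\big]\ge\gamma\,h(\mathbf M)^p\quad\text{for all }\mathbf M,$$

*then $\mathbf L$ is recovered w.o.p. from an i.i.d. sample of $\mu$.*

Until the end of Section 2.3, the $\sigma_i$ are $\kappa$-regular. For $j\neq i$, Markov's inequality gives $\frac12\le\sigma_i(\operatorname{dist}(y,L_j)\ge s)\le\kappa^2\rho(L_i,L_j)^2/s^2$, so $s\le2\kappa\delta$. Lemma 2.1 and a union bound give $s\ge\delta/(6\kappa K)>0$. Put

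$$a=\frac s{100\kappa}\le\frac\delta{50},\qquad t_k=\frac a{2000\kappa k}.$$

Let $I\subset\{1,\dots,K\}$ have $k\ge1$ elements. We call a $k$-tuple $\mathbf M'$ of $d$-subspaces *$I$-admissible* if $\rho(L_i,M'_j)\ge a/k$ for all $i\in I$ and $j\le k$.

**Lemma 2.3.** *If $\mathbf M'$ is $I$-admissible, then $\sum_{i\in I}\sigma_i\big(\operatorname{dist}(y,\mathbf M')\le10t_k\big)\le k/32$.*

*Proof.* Each $M'_j$ is at distance less than $\delta/2$ from at most one $L_i$. Hence

$$\sum_{i\in I}\frac1{\rho(L_i,M'_j)}\le\frac ka+\frac{2k}\delta\le\frac{2k}a .$$

By Lemma 2.1 with $\eta=0$ and a union bound over $j$, the sum in the lemma is at most $30\kappa t_k\cdot k\cdot2k/a=0.03k$. ∎

### 2.3. A dichotomy for the energy of the inliers

We state the main estimate so that it also applies to empirical distributions. Consider distributions $\nu_i$ on $L_i$ with the following properties.

**(H1)** $|\nu_i(S)-\sigma_i(S)|\le1/200$ whenever $S$ is a slab or $S=\{X_i\ge s\}$.

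**(H2)** $\sum_{i\in I}\nu_i(\operatorname{dist}(y,\mathbf M')<t_k)\le k/8$ for every nonempty $I$ and every $I$-admissible $\mathbf M'$, where $k=|I|$.

By Lemma 2.3, both hold for $\nu_i=\sigma_i$.

**Proposition 2.1.** *Assume (H1) and (H2). For any $\mathbf M$, put $E_i=\mathbb E_{\nu_i}\operatorname{dist}(y,\mathbf M)^p$. Then at least one of the following holds:*

*(i) $\sum_iE_i\ge c_0\kappa^{-2}s^p$;*

*(ii) after reordering $\mathbf M$, $E_i\ge\rho(L_i,M_i)^p/(120\kappa)$ for every $i$.*

*In particular, $\sum_iE_i\ge c_0\kappa^{-2}\big(s^p\wedge\Delta(\mathbf M)\big)$.*

The dependence on $K$ disappears for the following reason. If $k$ candidates are unmatched, they may reduce the distances on one subspace by a factor of order $k$. But then $k$ underlying subspaces are unmatched too, and their energies add up.

*Proof.* Put $r_i=\min_j\rho(L_i,M_j)$, and number the $L_i$ so that $r_1\ge\dots\ge r_K$. Let $k$ be the largest index with $r_k\ge a/k$, and let $k=0$ if there is none.

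For $j>k$ we have $r_j<a/j<\delta/2$, so these $L_j$ have distinct nearest candidates. Reorder $\mathbf M$ so that $\rho(L_j,M_j)=r_j$ for $j>k$, and define

$$Z(y)=\Big(\sum_{j>k}\|(P_{L_j}-P_{M_j})y\|^2\Big)^{1/2}.$$

Then $Z(y)=\|Ay\|$ for a linear map $A$ with $\|A\|_F^2\le2a^2\sum_jj^{-2}\le4a^2$. Lemma 2.1 gives

$$\nu_i(Z>s/2)\le352\kappa^2a^2/s^2+0.03<0.07 .$$

By (H1), the set $G_i=\{X_i\ge s,\ Z\le s/2\}$ therefore has $\nu_i(G_i)\ge3/8$. By (7),

$$\operatorname{dist}(y,M_j)\ge s/2\qquad\text{for }y\in G_i,\ j>k,\ j\ne i.\tag{12}$$

Suppose first that $k\ge1$. Since $r_i\ge a/k$ for $i\le k$, the tuple $(M_1,\dots,M_k)$ is $\{1,\dots,k\}$-admissible. From (H2), (12) and $t_k\le s/2$, we obtain

$$\sum_{i\le k}\nu_i\big(\operatorname{dist}(y,\mathbf M)\ge t_k\big)\ge\frac{3k}8-\frac k8=\frac k4 .$$

Hence $\sum_iE_i\ge kt_k^p/4\ge(kt_k)^p/4$. As $kt_k=s/(2\cdot10^5\kappa^2)$, this proves (i).

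Suppose now that $k=0$, and fix $i$ with $r_i>0$. Lemma 2.1 gives $\nu_i(\operatorname{dist}(y,M_i)\le r_i/(30\kappa))\le0.11$. Also $r_i/(30\kappa)\le s/2$. By (12), $\operatorname{dist}(y,\mathbf M)\ge r_i/(30\kappa)$ on a set of $\nu_i$-measure at least $1/4$. This proves (ii). ∎

### 2.4. Proof in expectation

Now let $\nu_i=\sigma_i$ be uniform, so that $\kappa=1$. The expected energy of the inliers is

$$\Phi(\mathbf M)=\sum_{i\ge1}\alpha_i\mathbb E_{\mu_i}\operatorname{dist}(x,\mathbf M)^p=\sum_iw_iE_i .$$

In each part of Theorem 1.1, let $\Lambda$ denote the stated upper bound on $\alpha_0$. We prove that

$$\Phi(\mathbf M)\ge\Lambda\,h(\mathbf M)^p\qquad\text{for all }\mathbf M.\tag{13}$$

For part (a), this follows from Proposition 2.1 and (9).

#### 2.4.1. Part (b) when $d=1$

Here $E_i=\min_j\rho(L_i,M_j)^p$ and $\alpha^*=\min_{i\ne j}w_i\rho(L_i,L_j)^p$. If two lines $L_i,L_j$ share a nearest candidate, the triangle inequality for $\rho^p$ gives $\Phi\ge(w_i\wedge w_j)\rho(L_i,L_j)^p\ge\alpha^*$. Otherwise the nearest candidates form a permutation, and $\Phi\ge wh^p$. Since $h\le1$ and $\alpha^*\le w$, both cases give (13).

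#### 2.4.2. Part (b) when $s^p\ge C_0$

For $d\ge2$, the Poincaré inequality on the sphere of radius $\sqrt d$ bounds the variance of a $1$-Lipschitz function by $d/(d-1)\le2$. If $X_i'$ is an independent copy of $X_i$, then

$$4\ge\mathbb E(X_i-X_i')^2\ge2(s/2)^2\,\sigma_i(X_i\le s/2)\,\sigma_i(X_i\ge s).$$

Consequently,

$$\sigma_i(X_i\le s/2)\le16/s^2.\tag{14}$$

In proving (13) we may assume $\Phi(\mathbf M)<\alpha^*$. Then $\sum_iE_i<1$, which excludes alternative (i) of Proposition 2.1. After reordering, and with $\rho_i=\rho(L_i,M_i)$, we thus have

$$E_i\ge\rho_i^p/120,\qquad\sum_i\rho_i^p<120 .\tag{15}$$

Let $\theta=\max_i\|P_{L_i}-P_{M_i}\|$, so that $h\le\theta\le1$. We may assume that the maximum is attained at $i=1$. If $w_1\ge120w$, then (15) gives $\Phi\ge w\theta^p$ and we are done. So assume $w_1<120w$.

Let $v\in L_1$ be a top right singular vector of $P_{M_1^\perp}|_{L_1}$, and put $U(y)=|y\cdot v|$. Then $\operatorname{dist}(y,M_1)\ge\theta U(y)$ on $L_1$. Put

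$$Z(y)^2=\sum_{j\ge2}\|(P_{L_j}-P_{M_j})y\|^2,\qquad b^2=\sum_{j\ge2}\rho_j^2,\qquad R=120^{1/p}.$$

Then $\mathbb E_{\sigma_1}Z^2\le2b^2$ and $b^p\le\sum_{j\ge2}\rho_j^p\le R^p$. By (7),

$$\operatorname{dist}(y,\mathbf M)\ge(\theta U)\wedge(X_1-Z)\qquad\text{on }L_1 .$$

The right-hand side is always at least $\theta(U\wedge X_1)-Z$. Outside the set $B=\{X_1<U+Z\}$ it equals $\theta U$. Therefore

$$\operatorname{dist}(y,\mathbf M)^p\ge\theta^p(U\wedge X_1)^p-Z^p\mathbf 1_B .\tag{16}$$

By (14) and Markov's inequality for $(U+Z)^2$,

$$\sigma_1(B)\le\frac{16}{s^2}+\frac{4(1+\sqrt2R)^2}{s^2}\le\frac{40R^2}{s^2}.$$

Hölder's inequality now gives

$$\mathbb E_{\sigma_1}Z^p\mathbf 1_B\le(2b^2)^{p/2}\sigma_1(B)^{1/2}\le9Rb^p/s .$$

We integrate (16), and use (4) for its first term and (15) for the subspaces $L_j$ with $j\ge2$. This yields

$$\Phi(\mathbf M)\ge\alpha^*\theta^p+w\Big(\frac1{120}-\frac{1080R}s\Big)b^p .$$

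The bracket is nonnegative, because $s\ge10^{8/p}\ge129600R$. This proves (13).

#### 2.4.3. Part (c)

Let $r=\max_i\min_j\rho(L_i,M_j)$, and let $i$ attain the maximum. Put $A_j=P_{M_j^\perp}|_{L_i}$. By (10) and Jensen's inequality, for $x\in L_i$,

$$\operatorname{dist}(x,\mathbf M)^p\ge\min_j\mathbb E_\xi|\zeta_{A_j}\cdot x|^p\ge\mathbb E_\xi\min_j|\zeta_{A_j}\cdot x|^p .$$

Every $\zeta_{A_j}$ has norm at least $r$. For fixed signs, a union bound shows that $\min_j|\zeta_{A_j}\cdot x|\ge rt_*$ on a set of $\mu_i$-measure at least $q/2$. Thus

$$\Phi(\mathbf M)\ge\alpha_{\min}\frac q2(rt_*)^p=\alpha_{\min}\,d^{p/2}\tau_0\,(\pi r/2)^p .$$

If $r\ge\delta/2$, then $\pi r/2\ge\delta_G/2\ge h\delta_G/2$. If $r<\delta/2$, the nearest candidates form a permutation, and $r\ge h$. Both cases give (13).

### 2.5. Conclusion of Theorem 1.1

The inliers have zero energy at $\mathbf L$. By (8) and (13), the hypothesis of Lemma 2.2 holds with $\gamma=\Lambda-\alpha_0>0$. ∎

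## 3. Proof of Theorem 1.2

Let $\nu_i$ be the empirical distribution of $y_{i1},\dots,y_{in}$. We verify (H1) and (H2), and then apply Proposition 2.1.

A slab is an intersection of two half-spaces of $L_i$, so slabs have VC dimension at most $Cd$. By (11), Hoeffding's inequality and a union bound over $i$, (H1) fails with probability at most $e^{-cn}$ when $n\ge Cd\log(Kd)$.

For (H2), we describe each candidate subspace by $O(d)$ sample points.

### 3.1. A compression lemma

We use the following case of the theorem of Batson, Spielman and Srivastava [17]. For finitely many vectors $u_l\in\mathbb R^m$, there are weights $\omega_l\ge0$, at most $4m$ of them nonzero, such that

$$\sum_lu_lu_l^T\preceq\sum_l\omega_lu_lu_l^T\preceq9\sum_lu_lu_l^T.\tag{17}$$

**Lemma 3.1.** *Let $(y_l)_{l\in T}$ be finitely many points within distance $t$ of a $d$-subspace $M$. There is a set $J\subset T$ with $|J|\le8d$ such that every subspace $M'$ within distance $t$ of all $y_l$, $l\in J$, satisfies*

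$$\sum_{l\in T}\operatorname{dist}(y_l,M')^2\le49t^2|T| .$$

*Proof.* Put $z_l=P_My_l$ and apply (17) to $u_l=(z_l,1)\in M\oplus\mathbb R$. Let $J$ be the support of the weights, so that $|J|\le4(d+1)\le8d$. The last coordinate in (17) gives $\sum_l\omega_l\le9|T|$.

For $l\in J$ we have $\operatorname{dist}(z_l,M')\le2t$. Since $\operatorname{dist}(\cdot,M')^2$ is a positive semidefinite quadratic form, (17) gives

$$\sum_{l\in T}\operatorname{dist}(z_l,M')^2\le\sum_{l\in J}\omega_l\operatorname{dist}(z_l,M')^2\le36t^2|T| .$$

The lemma follows from $\|y_l-z_l\|\le t$ and Minkowski's inequality. ∎

### 3.2. Verification of (H2)

Fix $I$ with $|I|=k$, and consider only the $kn$ points $y_{il}$ with $i\in I$. Enumerate a countable dense subset $\mathcal F$ of the $I$-admissible tuples. The inequality $\operatorname{dist}<t_k$ is strict, so if (H2) fails for $I$, it fails for a member of $\mathcal F$.

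Let $\mathbf J=(J_1,\dots,J_k)$ be a tuple of sets of sample indices, each of size at most $8d$. Let $\mathbf M^{\mathbf J}$ be the first member of $\mathcal F$ whose $j$th subspace is within $t_k$ of the points indexed by $J_j$, for every $j$, if such a member exists. It depends only on the points indexed by $\mathbf J$.

Suppose that more than $kn/8$ points are within $t_k$ of some $\mathbf M'\in\mathcal F$. Divide them into $k$ groups according to a nearest subspace, and apply Lemma 3.1 to each group. This produces a tuple $\mathbf J$. The tuple $\mathbf M^{\mathbf J}$ exists, because $\mathbf M'$ qualifies.

By Lemma 3.1 and Markov's inequality, at least half of these points are within $10t_k$ of $\mathbf M^{\mathbf J}$. For $n\ge512d$, it follows that at least

$$kn/16-8dk\ge3kn/64$$

points not indexed by $\mathbf J$ are within $10t_k$ of $\mathbf M^{\mathbf J}$.

Now fix $\mathbf J$ and condition on the points it indexes. The other points are independent. By Lemma 2.3, the expected number of them within $10t_k$ of $\mathbf M^{\mathbf J}$ is at most $kn/32$. By Hoeffding's inequality, this number reaches $3kn/64$ with probability at most $e^{-kn/2048}$.

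There are at most $K^k$ choices of $I$ and $(Kn+1)^{8dk}$ choices of $\mathbf J$. Hence, for $n\ge Cd\log(Kd)$, (H2) fails with probability at most

$$\sum_{k\ge1}\big(K(Kn+1)^{8d}e^{-n/2048}\big)^k\le e^{-cn}.$$

### 3.3. Conclusion of Theorem 1.2

Assume (H1) and (H2), which involve only the $y_{il}$. By homogeneity and Proposition 2.1,

$$e_p(\mathcal X_{\rm in},\mathbf M)\ge nr_0^pd^{-p/2}\sum_iE_i\ge W\big(s^p\wedge\Delta(\mathbf M)\big),$$

while $e_p(\mathcal X_{\rm in},\mathbf L)=0$. By (8) and (9), replacing $\mathbf L$ by $\mathbf M$ lowers the energy of $\mathcal X_0$ by at most $\frac12W(s^p\wedge\Delta(\mathbf M))$. This proves (5), and hence recovery.

Moving the points changes the energy of any tuple by at most $\mathcal E$. Thus $e_p(\mathcal X,\hat{\mathbf M})-e_p(\mathcal X,\mathbf L)\le2\mathcal E$, and (5) gives $s^p\wedge\Delta(\hat{\mathbf M})\le4\mathcal E/W<s^p$. The last assertion follows. ∎

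## 4. Proof of Theorem 1.3

### 4.1. Two choices of outliers

Let $v\in L_i$ and $u\perp L_i$ be unit vectors, and let $0<\varphi\le\pi/2$. Put

$$z=v\cos\varphi+u\sin\varphi,\qquad M_i=(L_i\cap v^\perp)\oplus\operatorname{span}(z),$$

and $M_j=L_j$ for $j\ne i$. Then

$$\operatorname{dist}(x,M_i)=|x\cdot v|\sin\varphi\qquad\text{for }x\in L_i.\tag{18}$$

Let $\mu_0$ be the point mass at $z$. The outliers then have zero energy at $\mathbf M$.

If the subspaces do not span $\mathbb R^D$, let $(i,v)$ attain the minimum in (4). Take $u$ orthogonal to all $L_j$ and $\varphi=\pi/2$. The expected energies of $\mathbf L$ and $\mathbf M$ are $\alpha_0$ and $\alpha^*$, respectively.

In general, choose $i$ with $w_i=w$, and choose $v$ outside the other subspaces. For small $\varphi$ we have $\operatorname{dist}(z,\mathbf L)=\sin\varphi$. The expected energy of $\mathbf L$ is then $\alpha_0\sin^p\varphi$, and that of $\mathbf M$ is at most $\bar\alpha\sin^p\varphi$.

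Under either hypothesis of part (a), $\mathbf M$ has strictly smaller expected energy than $\mathbf L$. Hoeffding's inequality proves part (a).

### 4.2. Comparison of $\alpha^*$ and $\bar\alpha$

Part (b) is trivial for $d=1$, where $s\le1$. For $d\ge2$, let $v\in L_i$ be a unit vector and put $U=|y\cdot v|$. By (14), $\sigma_i(X_i<U)\le16/s^2+4/s^2$. Hölder's inequality and $m_p\ge1/3$ give

$$m_p-\mathbb E_{\sigma_i}(U\wedge X_i)^p\le\mathbb E_{\sigma_i}U^p\mathbf 1_{\{X_i<U\}}\le\frac{\sqrt{20}}s\le\frac{14m_p}s .$$

This proves part (b).

### 4.3. The worst arrangement

Let $L_1=\operatorname{span}(e_1,\dots,e_d)$. Let $v_2,\dots,v_K$ be unit vectors spanning $K-1$ equally spaced lines in $\operatorname{span}(e_1,e_2)$. For $j\ge2$, put

$$L_j=(L_1\cap v_j^\perp)\oplus\operatorname{span}\big(\sqrt{1-\delta^2}\,v_j+\delta e_{d+j-1}\big).$$

These subspaces lie in $\mathbb R^{d+K-1}$, and $\rho(L_1,L_j)=\delta$. The vector $e_{d+j-1}$ is orthogonal to every subspace other than $L_j$, so all pairwise distances are at least $\delta$.

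By (18), for $y\in L_1$,

$$X_1(y)=\delta\min_{j\ge2}|y\cdot v_j|\le\delta\sqrt{y_1^2+y_2^2}\,\sin\frac\pi{2(K-1)} .$$

Since $\mathbb E_{\sigma_1}(y_1^2+y_2^2)=2$, we obtain $\alpha^*\le w_1\mathbb E_{\sigma_1}X_1^p\le w_1(5\delta/K)^p$. ∎

## 5. Proof of Theorem 1.4 and a matching example

### 5.1. Proof of Theorem 1.4

Let $u$ be uniform on the unit sphere of $\mathbb R^D$. For $d$-subspaces $L,M$, put

$$Q_{L,M}(u)=u^T(P_M-P_L)u=\operatorname{dist}(u,L)^2-\operatorname{dist}(u,M)^2 .$$

If $0\le t'\le t$ and $t\ge1/2$, then $t^p-t'^p\le t^{p-2}(t^2-t'^2)\le4(t^2-t'^2)$. Together with (7), and writing $\rho=\rho(L,M)$, this gives

$$\big(\operatorname{dist}(u,L)^p-\operatorname{dist}(u,M)^p\big)_+\le4|Q_{L,M}(u)|+(1\wedge\rho)^p\,\mathbf 1_{\{\operatorname{dist}(u,L)<1/2\}}.\tag{19}$$

The beta variable $\|P_Lu\|^2$ has mean $d/D\le1/2$ and variance at most $2d/D^2\le1/D$. By Chebyshev's inequality, the event in (19) has probability at most $16/D$.

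Write $u=g/\|g\|$ with $g$ standard Gaussian. For $f$ homogeneous of degree two, $\mathbb Ef(u)=\mathbb Ef(g)/D$. The variable $Q_{L,M}(g)$ has mean zero and variance $4\rho^2$, so $\mathbb E|Q_{L,M}(u)|\le2\rho/D$. Since $\rho\le\sqrt d$,

$$\mathbb E\big(\operatorname{dist}(u,L)^p-\operatorname{dist}(u,M)^p\big)_+\le\frac{8\rho+16\rho^p}D\le\frac{24\,d^{(1-p)/2}\rho^p}D.\tag{20}$$

We bound $G(\mathbf M)=\mathbb E(\operatorname{dist}(u,\mathbf L)^p-\operatorname{dist}(u,\mathbf M)^p)_+$ in two ways. First, compare each $M_j$ with $L_j$, in the ordering that defines $\Delta$, and sum (20). This gives

$$G(\mathbf M)\le24\,d^{(1-p)/2}\Delta(\mathbf M)/D .$$

Second, compare every $M_j$ with $L_1$, and put $\ell=\sqrt{d\log K}+\log K$. Each $Q_{L_1,M_j}(g)$ is a difference of two $\chi^2_d$ variables. The standard bound $\mathbb P(|\chi_d^2-d|\ge2\sqrt{dt}+2t)\le2e^{-t}$ and a union bound give $\mathbb E\max_j|Q_{L_1,M_j}(g)|\le C\ell$. By (19), $G(\mathbf M)\le C\ell/D$.

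As $s^pd^{(1-p)/2}\le\sqrt d\le C\ell$, the two bounds combine to

$$G(\mathbf M)\le\frac{C\ell}{Ds^p}\big(s^p\wedge\Delta(\mathbf M)\big).$$

Replacing $\mathbf L$ by $\mathbf M$ lowers the expected energy of the outliers by at most $\alpha_0G(\mathbf M)$. By Proposition 2.1, it raises that of the inliers by at least $c_0w(s^p\wedge\Delta(\mathbf M))$. If the constant in (6) is small enough, the first amount is at most half of the second. The theorem follows from (9) and Lemma 2.2. ∎

### 5.2. Remark on the sharpness of (6)

For $K=2$, condition (6) cannot be relaxed by more than a factor $C/p$. Let all points have unit norm, and let $\alpha_1=\alpha_2$. Let all principal angles between $L_1$ and $L_2$ equal $\varphi$, where $0<\sin^p\varphi\le p/192$. Then $s=\sqrt d\sin\varphi$.

Take $\mathbf M=(L_1,L')$ with $L'\perp L_1$. Its expected inlier energy is at most $\alpha_2\sin^p\varphi=ws^p$.

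By (20), adjoining $L_2$ to $L_1$ lowers the expected energy of an outlier by at most $p\sqrt d/(8D)$. By symmetry, adjoining $L'$ lowers it by

$$\tfrac12\,\mathbb E\big|\operatorname{dist}(u,L_1)^p-\operatorname{dist}(u,L')^p\big|\ge\frac p4\,\mathbb E|Q_{L_1,L'}(u)|\ge\frac{p\sqrt d}{4D}.$$

For the last step, note that $Q_{L_1,L'}(g)$ is distributed as $2g'\cdot g''$ for independent standard Gaussian $g',g''\in\mathbb R^d$, and that $\mathbb E|2g'\cdot g''|\ge4\sqrt d/\pi$. Hence recovery fails w.o.p. when $\alpha_0>8ws^pD/(p\sqrt d)$.

## 6. Discussion

### 6.1. The range of the exact formula

Since $s\le\sqrt d$ and $C_0$ is large, Theorem 1.1(b) is a statement about high dimensions, apart from the case $d=1$. We do not know how far $C_0$ can be lowered.

When $s$ is small, the weights $w_i$ are equal and the subspaces do not span $\mathbb R^D$, our results place the threshold between $c_0ws^p$ and $w\min_i\mathbb E_{\sigma_i}X_i^p$. These bounds have the same order when the mean and the median of each $X_i^p$ are comparable. We have not determined the order for every arrangement.

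### 6.2. Algorithms and other models

Like those of [1], our results concern global minimizers of a nonconvex energy, and they give no guarantee for a particular algorithm. The growth estimate (5) does show that any tuple of nearly minimal energy is close to $\mathbf L$. We have not treated affine subspaces or mixed dimensions. In the latter case one candidate may contain several underlying subspaces, so Lemma 2.3 would need a replacement.

## Appendix: Supplementary details

### A.1. Regularity of the uniform distribution

For a unit $v\in L_i$ we have $\mathbb E(y\cdot v)^2=1$. The bound $\sigma_i(|y\cdot v|\le t)\le t$ needs checking only for $t<1$. For $d=1$ the probability is zero. For $d=2$ it is $\frac2\pi\arcsin(t/\sqrt2)\le t$. For $d\ge3$, the density of $y\cdot v$ is at most

$$\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\le\frac1{\sqrt{2\pi}} .$$

### A.2. Proof of Lemma 2.1

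If $\|Ay\|\le t$, then (10) and Markov's inequality give $\mathbb P_\xi(|\zeta_A\cdot y|\le2t)\ge3/4$. By Fubini's theorem,

$$\nu(\|Ay\|\le t)\le\tfrac43\,\mathbb E_\xi\,\nu(|\zeta_A\cdot y|\le2t)\le\tfrac43\Big(\frac{2\kappa t}{\|A\|_F}+\eta\Big).$$

If $\|Ay\|>t$, then (10) and the Paley–Zygmund inequality give $\mathbb P_\xi(|\zeta_A\cdot y|>t/2)\ge3/16$. Hence

$$\nu(\|Ay\|>t)\le\tfrac{16}3\,\mathbb E_\xi\,\nu(|\zeta_A\cdot y|>t/2)\le\tfrac{16}3\Big(\frac{4\kappa^2\|A\|_F^2}{t^2}+\eta\Big).$$

These imply the stated bounds. ∎

### A.3. Proof of Lemma 2.2

Consider the sets $\{x:\operatorname{dist}(x,\mathbf M)^p-\operatorname{dist}(x,\mathbf L)^p>t\}$, parametrized by $t$ and the matrices $P_{M_j}$. They form a definable family in the real field with exponentiation. This structure is o-minimal [20], and every definable family in an o-minimal structure has finite VC dimension [21]. By (11), w.o.p. the empirical distribution $\mu_N$ differs from $\mu$ by at most $\gamma/4$ on all these sets.

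For $h(\mathbf M)>0$, put

$$f(x)=\frac{\operatorname{dist}(x,\mathbf M)^p-\operatorname{dist}(x,\mathbf L)^p}{h(\mathbf M)^p}.$$

By (8), $|f|\le1$ on the unit ball. On the event above,

$$|\mathbb E_{\mu_N}f-\mathbb E_\mu f|\le\int_{-1}^1|\mu_N(f>t)-\mu(f>t)|\,dt\le\gamma/2 .$$

Thus $\mathbb E_{\mu_N}f\ge\gamma/2$ simultaneously for all $\mathbf M$ that are not orderings of $\mathbf L$. ∎

### A.4. Proof of Proposition 1.1

Lemma 2.1 gives $\sigma_i(X_i\le t)\le3Kt/\delta$, which proves the first bound.

For the second, we use concentration on the sphere [22]. A nonnegative $1$-Lipschitz function $f$ on the sphere of radius $\sqrt d$ satisfies $\mathbb P(|f-(\mathbb Ef^2)^{1/2}|\ge t)\le Ce^{-ct^2}$. Apply this to $f=\operatorname{dist}(\cdot,L_j)$, for which $\mathbb E_{\sigma_i}f^2=\rho(L_i,L_j)^2\ge\delta^2$, and take a union bound over $j\ne i$.

For the third, let $B^m$ be the unit ball of $\mathbb R^m$ and let $t\le1$. The set $\{x\in B^D:\operatorname{dist}(x,\mathbb R^d)<t\|x\|\}$ lies in $B^d\times tB^{D-d}$, and $B^d\times B^{D-d}\subset\sqrt2B^D$. Its relative volume is therefore at most $t^{D-d}2^{D/2}\le(2t)^{D/2}$.

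By rotation invariance and independence, $\mathbb E\,\sigma_i(X_i<t\sqrt d)\le K(2t)^{D/2}$. Markov's inequality and a union bound over $i$ give

$$\mathbb P(s<t\sqrt d)\le2K^2(2t)^{D/2}.$$

For $2t=e^{-8}$ and $K\le e^D$, this is at most $e^{-D}$. ∎

## References

[1] G. Lerman and T. Zhang. Robust recovery of multiple subspaces by geometric $l_p$ minimization. *Ann. Statist.* 39 (2011), 2686–2715.

[2] T. Zhang, A. Szlam and G. Lerman. Median K-flats for hybrid linear modeling with many outliers. arXiv:0909.3123.

[3] G. Lerman and T. Zhang. $l_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constr. Approx.* 40 (2014), 329–385.

[4] M. C. Tsakiris and R. Vidal. Hyperplane clustering via dual principal component pursuit. *ICML* (2017), 3472–3481.

[5] G. Lerman, M. B. McCoy, J. A. Tropp and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.* 15 (2015), 363–410.

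[6] T. Maunu, T. Zhang and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. *J. Mach. Learn. Res.* 20 (2019).

[7] T. Maunu and G. Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275.

[8] G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

[9] P. Wang, H. Liu, A. M.-C. So and L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. arXiv:2206.05553.

[10] H. Liu, P. Wang and L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.

[11] M. S. Bucarelli, M. F. Larsen, C. Schwiegelshohn and M. B. Toftrup. On generalization bounds for projective clustering. arXiv:2310.09127.

[12] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.* 40 (2012), 2195–2238.

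[13] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. arXiv:1307.4891.

[14] P. Awasthi, A. Blum and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. *FOCS* (2010).

[15] S. Mendelson. Learning without concentration. *J. ACM* 62 (2015).

[16] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz (1986).

[17] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012), 1704–1721.

[18] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC* (2015).

[19] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[20] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996), 1051–1094.

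[21] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45 (1992), 377–384.

[22] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.
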